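# Sharp Limits on the Transmit Energy Lost by Power Minimization in Wireless Powered Cooperative Edge Computing

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper revisits the two-device wireless powered mobile edge computing (MEC) system of Hu, Wong and Yang, who stated that minimizing the transmit power of the access point (AP) also minimizes its transmit energy. We show that this equivalence fails, and we determine how much energy can still be saved under the same protocol, with linear harvesting, no circuit power and no peak-power limit. When the offloaded data sizes are fixed, a minimum-power design spends at most $\rho^\star=2.867\ldots$ times the least energy. This constant is best possible, and it exceeds the sharp constant $e$ for systems without cooperation. With partial offloading at fixed CPU frequencies, no constant suffices: the worst-case factor is $(e+o(1))\ln\bar\mu$, where $\bar\mu\to\infty$ bounds the offloading priority indicators of all links. For any number of devices with energy beamforming and time-division decode-and-forward routes of at most $H$ hops, the worst-case factor is exactly $eH$ for fixed offloading, and $\max\{27/8,eH\}$ for partial offloading with CPU frequency scaling.

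**Index Terms**—Mobile edge computing, wireless power transfer, user cooperation, energy lower bounds, peak power.

## I. INTRODUCTION

In a mobile edge computing (MEC) system driven by wireless power transfer (WPT), the access point (AP) supplies all the energy that the devices spend on computing and offloading. This burden can be measured in two ways. The transmit power determines the size of the amplifier, while the transmit energy determines the running cost. Charging and offloading share one deadline, so a stronger amplifier leaves the devices more time to transmit and thereby reduces the energy they need. This paper asks how large that reduction can be.

### A. Prior Works

The harvest-then-transmit protocol and its doubly near-far effect were studied in [2], and relaying by the nearer user was proposed in [3]. WPT was combined with MEC for one user in [4] and for several users in [5], [6]. Hu, Wong and Yang [1] brought near-far cooperation to this setting, and a max-min energy-efficiency version was treated in [7].

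The method of [1] rests on its Theorem 3. That theorem states that the AP's transmit energy minimization (APTEM) problem is equivalent to a min-max problem, which the proof identifies with the AP's transmit power minimization (APTPM) problem.

Other work points in the opposite direction. Slower transmission saves energy [8], and Wu *et al.* [9, Lemma 1 and Theorem 5] showed that the energy efficiency of a wireless powered network is maximized at the *largest* permitted power. The latter is the closest earlier result, but it does not bound the loss at the smallest feasible power. For relaying with mutual-information accumulation, Draper *et al.* [10, Theorem 1] showed that minimum delay and minimum energy coincide under a sum-bandwidth constraint when all nodes use one fixed power spectral density. That argument does not extend to optimized powers. We know of no earlier worst-case bound on the energy of a minimum-power design.

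### B. Our Contributions

We compare the energy of an exact APTPM solution with the infimum of APTEM. All results concern time-division protocols with linear harvesting, no circuit power and no peak-power limit.

- For the system of [1] with fixed offloaded sizes, we prove that the worst-case ratio is exactly $\rho^\star=2.867\ldots$, or 4.57 dB.
- For the partial offloading model of [1], we prove that the worst-case ratio is $(e+o(1))\ln\bar\mu$, where $\bar\mu$ bounds the offloading priority indicators of all links.
- For the same model, we show that twice the minimum power always suffices to come within a factor of two of the least energy. We also find the optimal tradeoff between the two factors.
- For networks with energy beamforming and routes of at most $H$ hops, we obtain the exact worst-case ratios $eH$ for fixed offloading and $\max\{27/8,eH\}$ with CPU frequency scaling.

The proofs start from Lagrange duality and the usual linearization of a fractional program [11], [12]. The new step converts the energy prices of a minimum-power design into a lower bound that holds at every power.

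Section II gives the model, and Section III develops the method and the two-device results. Section IV evaluates the bounds, Section V treats larger networks, and Section VI concludes.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

We use the model of [1], with a single-antenna AP, a far device $D_1$ and a near device $D_2$. Times and energies are divided by the block length, channel gains used for offloading are divided by the noise power, and data are measured in nats per channel use of the block. For $x\ge0$, define

$$r(x)=\ln(1+x),\qquad u(x)=\frac{x}{1+x},\qquad f(x)=r(x)-u(x).\tag{1}$$

### A. Computation Task Model

Device $D_i$ holds $I_i>0$ nats and offloads $L_i$ of them. Each remaining nat costs energy $c_i>0$ to compute locally. Under *partial offloading*, $L_i$ is chosen in $[m_i,I_i]$, where $m_i\in[0,I_i)$ is the amount that the local CPU cannot finish in time. Under *fixed offloading*, $L_i\in[0,I_i]$ is prescribed.

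### B. User Cooperation Model for Computation Offloading

The gains to the AP are $h_1,h_2>0$, and the gain from $D_1$ to $D_2$ is $h_{12}>h_1$. First, $D_1$ transmits for time $t_1$ at power $p_1$. Then $D_2$ relays with $(t_{21},p_{21})$ and sends its own data with $(t_{22},p_{22})$. A *schedule* is a choice of these nonnegative variables and of $L_1,L_2$ such that

$$t_1r(h_{12}p_1)\ge L_1,\tag{2a}$$
$$t_1r(h_1p_1)+t_{21}r(h_2p_{21})\ge L_1,\tag{2b}$$
$$t_{22}r(h_2p_{22})\ge L_2.\tag{2c}$$

Any excess rate can be removed by shortening slots, so these inequalities are equivalent to the definitions in [1]. The schedule lasts $\tau=t_1+t_{21}+t_{22}$, and the devices consume

$$q_1=p_1t_1+c_1(I_1-L_1),\qquad q_2=p_{21}t_{21}+p_{22}t_{22}+c_2(I_2-L_2).\tag{3}$$

In these units, the offloading priority indicator of [1, (46)] is $c_ih_i$. We take its maximum over all three links, namely

$$\mu=\max\{c_1h_{12},\,c_2h_2\}.\tag{4}$$

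### C. Problem Formulation

The AP charges the devices for time $t_0$ at power $P_0$, and $D_i$ harvests $a_iP_0t_0$, where $a_i>0$. A *design* is a schedule together with $(P_0,t_0)$ such that

$$t_0+\tau\le1,\qquad q_i\le a_iP_0t_0,\quad i=1,2.\tag{5}$$

The two problems, both taken over all designs, are

$$\text{(APTEM):}\quad E_{\inf}=\inf P_0t_0,\qquad\qquad\text{(APTPM):}\quad P_{\min}=\min P_0.$$

The schedules form a closed convex set when slot energies replace powers as variables. Hence $P_{\min}$ is attained, by compactness. Both optimal values are positive. For a minimum-power design, define the energy ratio

$$\Gamma=P_{\min}t_0/E_{\inf}.\tag{6}$$

Let $R(\bar\mu)$ be the supremum of $\Gamma$ over all partial offloading instances with $\mu\le\bar\mu$ and all their minimum-power designs.

*Remark 1 (Why the Problems Differ):* Suppose that $m_1,m_2>0$. In any design, we may give half of $t_0$ to the uplink and stretch all slots. Both devices then need strictly less energy, which a larger $P_0$ can deliver. Thus APTEM has no minimizer, and $\Gamma>1$. The proof of [1, Theorem 3] considers, for each $P_0$, only the charging time that maximizes the devices' leftover energy. A shorter charging time can also be feasible.

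*Remark 2 (Exact Solutions Versus Closed Forms):* We study exact APTPM solutions because the closed forms of [1] need not solve APTPM. Take $a_1h_1=1$, $h_{12}=2h_1$, $m_1=1$ and $a_2h_2=\beta\to\infty$, with fixed task sizes. For $x=h_1p_1$, formulas [1, (52), (55), (69)] give
$$(1+x)f(x)=(1+\beta)P_0,\qquad t_1\ge\frac1{2r(x)}.$$
Feasibility requires $xt_1\le P_0t_0\le P_0$, and $P_0\le xr(x)/(1+\beta)$ by Lemma 2 below. Therefore $r(x)^2\ge(1+\beta)/2$, and $P_0t_0\ge x/(2r(x))=e^{\Omega(\sqrt\beta)}$. In contrast, direct offloading with $t_0=t_1=t_{22}=1/3$ needs only bounded power.

## III. THE PRICE-SCALING METHOD FOR COOPERATIVE MEC

### A. Transforming the Energy Bound Into a Price Inequality

For energy prices $\lambda=(\lambda_1,\lambda_2)\ge0$, let $V(\lambda)$ be the infimum of the *cost* $\tau+\lambda\cdot q$ over all schedules, with no deadline imposed.

**Lemma 1 (Price Certificate):** Fix a minimum-power design with consumption vector $q$. There is a nonzero $\lambda\ge0$ for which its schedule attains $V(\lambda)=1$. If $\lambda_i'=\kappa_i\lambda_i$ with $\kappa_i\ge1$, and

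$$V(\lambda')-V(\lambda)\ge\frac{\lambda'\cdot q}{\rho}\tag{7}$$

for some $\rho>0$, then $\Gamma\le\rho$.

*Proof:* See Appendix A.

Let $\pi_i(\lambda)$ be the infimum cost of offloading one nat of $D_i$. The constraints (2) are homogeneous in the slot lengths and data sizes. Under partial offloading, therefore,

$$V(\lambda)=\sum_i\big[m_i\pi_i+(I_i-m_i)w_i\big],\qquad w_i=\min\{\pi_i,\lambda_ic_i\}.\tag{8}$$

Under fixed offloading, $V(\lambda)=\sum_i[L_i\pi_i+(I_i-L_i)\lambda_ic_i]$.

We can thus verify (7) one nat at a time. The *surplus* of a nat is the increase of its cost in these formulas, minus $1/\rho$ times the value at $\lambda'$ of the energy it consumes in the given schedule. It suffices to make every surplus nonnegative.

### B. Route Costs With the Lagrange Method

**Lemma 2:** On $x>0$, the function $f$ increases from $0$ to $\infty$, with $xf'(x)=u(x)^2$ and $f\le ur$. The ratios $u^2/f$, $u/f$ and $u/r$ decrease, while $uf/r$ increases.

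*Proof:* The derivative formula is immediate. The other claims follow from $r=\sum_{j\ge1}u^j/j$, $f=\sum_{j\ge2}u^j/j$ and $uf/r=u(1-u/r)$. ∎

Define $\varphi(1/f(x))=u(x)/r(x)$ and $\varphi(0)=0$. By Lemma 2, $\varphi$ is continuous and increasing, and

$$\varphi(d')\ge(d'/d)\,\varphi(d)\qquad\text{for }0\le d'\le d,\ d>0.\tag{9}$$

A *route* has slots $k$ and receivers $j$, at most $H$ of each. Its gains are $h_{kj}\ge0$, and every receiver has a positive gain from some slot. It carries one nat when

$$\sum_kt_k\,r(h_{kj}p_k)\ge1\quad\text{for every }j.\tag{10}$$

Thus (2c) is a route with $H=1$, and (2a)–(2b) form a route with $H=2$. Write $\lambda_{(k)}$ for the price of the device that transmits in slot $k$. An allocation costs $\sum_kt_k+\sigma$, where $\sigma=\sum_k\lambda_{(k)}p_kt_k$. Let $\pi(\lambda)$ be the infimum of this cost.

**Lemma 3 (Structure and Growth of Route Costs):**

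1) Any $\delta\ge0$ satisfying

$$\sum_j\delta_j\,r(h_{kj}p)\le1+\lambda_{(k)}p\quad\text{for all }k\text{ and }p\ge0\tag{11}$$

has $\sum_j\delta_j\le\pi$. For positive prices, $\pi$ is attained and equality holds for some $\delta$. In every optimal allocation, (10) is then tight whenever $\delta_j>0$, and each slot with $t_k>0$ satisfies

$$\lambda_{(k)}p_k=\sum_j\delta_ju(x_{kj}),\qquad\sum_j\delta_jf(x_{kj})=1,\tag{12}$$

where $x_{kj}=h_{kj}p_k$. Conversely, (12) at a positive power implies (11) for that slot.

2) For all $\lambda\ge0$ and $\kappa\ge1$, writing $\pi=\pi(\lambda)$,

$$\pi(\kappa\lambda)\ge\pi+\frac{\ln\kappa}{H}\,\pi\varphi(\pi).\tag{13}$$

Moreover, every optimal allocation at $\lambda$ has $\sigma\le\pi\varphi(\pi)$.

*Proof:* See Appendix B.

In particular, if $\lambda_2>0$, the optimal signal-to-noise ratio (SNR) $z$ of $D_2$'s link is determined by

$$\lambda_2=\frac{h_2}{(1+z)f(z)},\qquad\pi_2=\frac1{f(z)}.\tag{14}$$

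### C. The Exact Energy Ratio for Fixed Offloading

Let $\rho^\star$ be the root on $(1,\infty)$ of

$$2(\ln\rho-1)=\frac1{\rho-1}-\ln\frac{\rho}{\rho-1}.\tag{15}$$

The left side increases and the right side decreases, so the root is unique. Evaluation at $2.86$ and $2.87$ brackets it, and numerically $\rho^\star\approx2.8672$.

**Theorem 1 (Sharp Constant Under User Cooperation):** Suppose that the offloaded sizes are fixed, or that offloading is partial and $\mu\le1$. Then every minimum-power design satisfies
$$E_{\inf}\ge P_{\min}t_0/\rho^\star.$$
In neither case can $\rho^\star$ be lowered. In particular, $R(\bar\mu)=\rho^\star$ for $0<\bar\mu\le1$.

*Proof:* See Appendix C for the bound and Appendix D for the construction.

*Remark 3 (Intuitive Explanation):* At high SNR, the time released by extra energy is nearly linear in the logarithm of that energy. This alone gives the ratio $e$. In the extremal cooperative instances, both relay hops have high SNR, but the AP overhears $D_1$ at an SNR of only $1/(\rho^\star-2)\approx1.15$. The overheard link becomes more useful as the energy grows, which moves the minimum-power design further from the least energy.

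### D. The Energy Ratio for Partial Offloading

**Theorem 2 (Logarithmic Law):** For $\bar\mu>1$, put
$$F=\ln\bar\mu-1+\frac1{\bar\mu},\qquad\Lambda=\max\Big\{2,\frac{\bar\mu\ln\bar\mu}{\bar\mu-1}\Big\}.$$
Then

$$eF\le\frac{\bar\mu F}{e^F-1}\le R(\bar\mu)\le e\Lambda\Big(1+\frac1{3+4\ln(\Lambda/2)}\Big).\tag{16}$$

Consequently, $R(\bar\mu)=(e+o(1))\ln\bar\mu$ as $\bar\mu\to\infty$.

*Proof:* See Appendix E.

*Remark 4 (Opposite Offloading Decisions):* In the example for the lower bound, power is minimized by computing $D_2$'s whole task locally. The energy saving comes from offloading all of it. This example uses no relaying, so cooperation does not change the leading term of the worst case.

### E. Approaching Both Objectives at Once

**Theorem 3 (Optimal Universal Tradeoff):** For every partial offloading instance and every $b>1$, some design satisfies

$$P_0t_0\le bE_{\inf},\qquad P_0\le\frac b{b-1}P_{\min}.\tag{17}$$

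For no $b$ can $b/(b-1)$ be replaced by a smaller constant valid for all instances.

*Proof:* See Appendix F.

Thus fixing $P_0=2P_{\min}$ and minimizing $t_0$, which is a convex problem, gives energy at most $2E_{\inf}$.

## IV. NUMERICAL RESULTS

Table I evaluates the formulas in Theorems 1 and 2. The bounds from (16) are rounded outward. These are worst-case ratios, and a particular instance may lose much less.

**TABLE I: Bounds on $R(\bar\mu)$**

| $\bar\mu$ | $\le1$ | $10^2$ | $10^3$ | $10^4$ |
|---|---|---|---|---|
| Lower bound | $2.867\ldots$ | 9.9 | 16.0 | 22.3 |
| Upper bound | $2.867\ldots$ | 14.7 | 21.2 | 27.8 |

At $\bar\mu=10^3$, for example, some minimum-power design can be improved by more than 12 dB, and none can be improved by 13.3 dB.

## V. EXTENSIONS

Theorems 1 and 2 also hold for any number of near-far pairs that share the block by time division, as long as $\mu$ is maximized over all pairs. Indeed, Lemma 1 holds in any dimension, and the new prices are chosen pair by pair. We now allow more general networks.

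- **More devices and hops:** There are finitely many devices, with $0\le m_i\le I_i$ and at least one $I_i>0$. Each splits its offloaded data among a prescribed finite nonempty family of routes of the form (10). All slots are disjoint in time. This covers decode-and-forward over at most $H$ hops, with or without overhearing.
- **Multi-antenna AP:** The harvesting vector $a$ may be chosen from a compact convex set $\mathcal A$ of nonnegative vectors that contains a positive vector. Optimizing the energy covariance matrix produces such a set.
- **CPU frequency scaling:** The local energy may be $c_i(I_i-L_i)^3$, as in [5], [6].

**Theorem 4 (Exact Ratios for General Networks):** Over all such networks, for each $H\ge1$, the supremum of $\Gamma$ is

1) $eH$ under fixed offloading;
2) $\max\{27/8,\,eH\}$ under partial offloading with CPU frequency scaling.

*Proof:* See Appendix G.

For $H\ge2$, the construction approaching $eH$ uses energy beamforming and no overhearing. It therefore lies outside the setting of Theorem 1.

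*Remark 5 (Throughput-Optimal Designs):* A design that maximizes the common throughput at a given AP power, as in [2], is a minimum-power design for that throughput. Otherwise, the spare power could raise every rate. By Theorem 4 with $H=1$, it uses at most $e$ times the least energy that delivers the same throughput by time division, for any number of users.

## VI. CONCLUSION

Power minimization and energy minimization are different problems in wireless powered cooperative MEC. Within the protocol of [1], the worst-case energy ratio is exactly $\rho^\star$ for fixed offloading and asymptotically $e\ln\bar\mu$ for partial offloading. The exact value of $R(\bar\mu)$ for finite $\bar\mu>1$ is not determined here, and the bounds do not cover simultaneous uplink transmissions.

## APPENDIX A: PROOF OF LEMMA 1

Consider the vectors $\tilde q-P_{\min}(1-\tilde\tau)a+v$, where $(\tilde\tau,\tilde q)$ ranges over schedules with $\tilde\tau\le1$, and $v\ge0$. They form a convex set. This set misses the open negative orthant, since otherwise a smaller power would be feasible.

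Separation gives a nonzero $\lambda\ge0$ whose inner product with all these vectors is nonnegative. Normalize it by $P_{\min}\lambda\cdot a=1$. Then $\tilde\tau+\lambda\cdot\tilde q\ge1$ for all schedules, the case $\tilde\tau>1$ being trivial.

The given design has $\tau+\lambda\cdot q\le\tau+t_0\le1$. Hence it attains $V(\lambda)=1$, and $\lambda_iq_i=\lambda_ia_iP_{\min}t_0$ for each $i$. It follows that $\lambda'\cdot q=P_{\min}t_0\,\lambda'\cdot a$.

Any design with AP energy $E$ shows that $V(\lambda')\le1+E\,\lambda'\cdot a$. Combining this with (7) gives $E\ge P_{\min}t_0/\rho$. ∎

## APPENDIX B: PROOF OF LEMMA 3

1) Multiply (11) at $p=p_k$ by $t_k$, sum over $k$, and use (10). This gives $\sum_j\delta_j\le\pi$.

For positive prices, the problem is convex in slot times and energies, has compact sublevel sets and satisfies Slater's condition. Its Lagrangian is
$$\sum_j\delta_j+\sum_kt_k\Big[1+\lambda_{(k)}p_k-\sum_j\delta_jr(h_{kj}p_k)\Big].$$
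This is bounded below exactly when (11) holds, and its infimum is then $\sum_j\delta_j$. Strong duality [12] supplies $\delta$ and complementary slackness.

If $t_k>0$, the bracket attains its minimum value zero at $p_k$, so $p_k>0$. The vanishing of the bracket and of its derivative is precisely (12). The converse holds because the bracket is convex in $p_k$.

2) First assume positive prices. If $t_k,\delta_j>0$, then (12) gives $f(x_{kj})\le1/\delta_j$, and hence $u(x_{kj})\ge\varphi(\delta_j)r(x_{kj})$. By (9), (10), (12) and the Cauchy–Schwarz inequality,
$$\sigma=\sum_j\delta_j\sum_kt_ku(x_{kj})\ge\sum_j\delta_j\varphi(\delta_j)\ge\frac{\varphi(\pi)}{\pi}\sum_j\delta_j^2\ge\frac{\pi\varphi(\pi)}H.$$

The function $\pi$ is concave, so it is locally Lipschitz at positive prices. Along a smooth price path, the cost of a fixed optimal allocation touches $\pi$ from above. The two derivatives therefore agree wherever $\pi$ is differentiable along the path. We call this the *envelope rule*.

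The rule gives $\frac{d}{dv}\pi(e^v\lambda)=\sigma$ almost everywhere. Since $\pi\varphi(\pi)$ is nondecreasing in $v$, integration proves (13). Zero prices follow by taking $\lambda+\varepsilon\mathbf1$ with $\varepsilon\downarrow0$, because $\pi$ is an infimum of nondecreasing affine functions.

For the last claim, take an optimal allocation at any $\lambda\ge0$. Put $t=\sum_kt_k$ and define $X$ by $t\,r(X)=1$. For $0<\theta\le1$, the map $s\mapsto\ln(1-\theta+\theta e^s)$ is convex and increasing. Jensen's inequality and (10) give
$$\sum_kt_kr(\theta x_{kj})\ge t\,r(\theta X)\quad\text{for every }j.$$
Scaling all powers by $\theta$ thus carries $t\,r(\theta X)$ nats, so $t+\theta\sigma\ge\pi t\,r(\theta X)$. Equality holds at $\theta=1$, and comparing left derivatives gives $\sigma\le\pi t\,u(X)$.

Therefore $t=\pi-\sigma\ge\pi tf(X)$, so $X\le x_\pi:=f^{-1}(1/\pi)$. Finally,
$$\sigma=\pi-\frac1{r(X)}\le\pi-\frac1{r(x_\pi)}=\pi\varphi(\pi).\qquad∎$$

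## APPENDIX C: PROOF OF THE BOUND IN THEOREM 1

Suppose first that $\mu\le1$. Since $r(x)\le x$, offloading a nat costs its owner at least $c_i$ in energy, and it also takes positive time. Hence $w_i=\lambda_ic_i$ at all prices, and every cost-minimizing schedule has $L_i=m_i$. It therefore suffices to treat fixed offloading.

Write $\rho=\rho^\star$ and $\gamma=\ln\rho-1\in(0.05,0.055)$. Take $\lambda$ from Lemma 1. We will choose $\lambda_i'\ge\rho\lambda_i/(\rho-1)$, which makes the surplus of every local nat nonnegative. Since $\rho>2$, the inequality $\lambda_i'\ge\rho\lambda_i$ is sufficient for this.

*Step 1 (Zero prices).* A device with zero price uses no slot, because that slot could be shortened at higher power. Thus $\lambda_i=0$ implies $L_i=0$.

If $\lambda_2=0$, then $L_1=0$ as well. Otherwise $t_{21}=0$ and (2a) is slack. We could then shorten $t_1$ by a small $\varepsilon$ and restore (2b) with a relay slot of length $\varepsilon/2$, lowering the cost.

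Set $\lambda_1'=\rho\lambda_1$ if $L_1=0$, and $\lambda_2'=0$ if $\lambda_2=0$. Every route in use has positive prices.

*Step 2 (Scalar inequalities).* For $x>0$, write
$$\hat x=x/\rho,\qquad\Delta(x)=r(x)-r(\hat x),\qquad\chi(x)=f(x)/f(\hat x).$$
Then
$$\Delta(x)=\int_0^{\ln\rho}u(xe^{-v})\,dv,\qquad\ln\chi(x)=\int_0^{\ln\rho}\frac{u^2}{f}(xe^{-v})\,dv.$$
By Lemma 2, $\chi$ is decreasing, and

$$\Delta(x)\ge u(\hat x)\ln\rho,\qquad\chi(x)u(\hat x)\ge u(x),\qquad\chi(x)\ge1+\frac{u(x)}{r(x)}.\tag{18}$$

The last inequality uses $\ln\rho>1$ and $u^2/f\ge u/r$. The first two give $\chi\Delta-u\ge\gamma u$.

*Step 3 (A formula for the surplus).* Consider an optimal route allocation with multipliers $\delta$. Suppose that $(\delta',\lambda')$ satisfies (11), and satisfies (12) at the powers $p_k/\rho$ in all used slots. Suppose also that the original allocation makes (10) tight whenever $\delta_j'>0$. Then
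$$\sum_j\delta_j'-\frac1\rho\sum_k\lambda_{(k)}'p_kt_k=\sum_kt_k\sum_j\delta'_j\big[r(x_{kj})-u(\hat x_{kj})\big]=\sum_kt_k\Big[1+\sum_j\delta_j'\Delta(x_{kj})\Big].$$
The old cost is $\sum_kt_k[1+\sum_j\delta_ju(x_{kj})]$, and the new cost is at least $\sum_j\delta'_j$. The surplus is therefore at least

$$\sum_kt_k\sum_j\big[\delta_j'\Delta(x_{kj})-\delta_ju(x_{kj})\big].\tag{19}$$

If $\lambda_2>0$, define $\lambda_2'$ by replacing $z$ with $\hat z$ in (14). Then $\pi_2':=\pi_2(\lambda')=\chi(z)\pi_2$, and
$$\lambda_2'/\lambda_2=\rho\,\chi(z)u(\hat z)/u(z)\ge\rho.$$
By (18) and (19), every offloaded nat of $D_2$ has nonnegative surplus.

*Step 4 (The cooperative route).* Assume $L_1>0$ and normalize its allocation to one nat. Put $x=h_1p_1$ and $y=h_{12}p_1>x$. Let $\delta$ and $\delta_0$ be the multipliers of (2a) and (2b). Condition (11) for the relay slot says that $\delta_0\le\pi_2$. If $t_{21}>0$, equality holds and the relay SNR is $z$.

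If $\delta=0$, then $\delta_0=1/f(x)$. Hence $x\ge z$, with equality if $t_{21}>0$. Choose
$$\delta'=0,\qquad\delta_0'=\frac1{f(\hat x)}\le\pi_2',\qquad\lambda_1'=\frac{h_1}{(1+\hat x)f(\hat x)}\ge\rho\lambda_1.$$
Then (19) is nonnegative by (18).

Now let $\delta>0$. Constraint (2a) is tight, so $t_{21}>0$ and $\delta_0=\pi_2$. Thus $x<z$ and
$$t_1=\frac1{r(y)},\qquad\frac{t_{21}}{t_1}=\frac{r(y)-r(x)}{r(z)},\qquad\delta=\frac{1-f(x)/f(z)}{f(y)}.$$
Choose
$$\delta_0'=\pi_2',\qquad\delta'=\frac{1-f(\hat x)/f(\hat z)}{f(\hat y)}.$$
Since $\chi(x)\ge\chi(z)$, we have $\delta'\ge\chi(y)\delta$. Define $\tilde\lambda_1$ by $\tilde\lambda_1p_1/\rho=\delta'u(\hat y)+\pi_2'u(\hat x)$. Step 3 applies at the prices $(\tilde\lambda_1,\lambda_2')$.

To account for local energy, set
$$\lambda_1'=\max\{\tilde\lambda_1,\ \rho\lambda_1/(\rho-1)\}.$$
Raising a price preserves (11). Let $s=0$ if $\lambda_1'=\tilde\lambda_1$, and $s=1$ otherwise. The lower bound (19) acquires the additional term $t_1p_1(\tilde\lambda_1-\lambda_1')/\rho$. By (12), this replaces $\Delta$ and $u$ in the first slot by
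$$A(x)=\Delta(x)+s\,u(\hat x),\qquad U(x)=\Big(1+\frac s{\rho-1}\Big)u(x).$$
By (18), $\chi A-U\ge\gamma_su$, where $\gamma_s=\gamma+s(\rho-2)/(\rho-1)$. The surplus divided by $t_1\pi_2$ is therefore at least

$$S=\gamma_s\frac{u(y)}{f(y)}\big(f(z)-f(x)\big)+\gamma u(z)\frac{r(y)-r(x)}{r(z)}+\chi(z)A(x)-U(x).\tag{20}$$

*Step 5 (Nonnegativity of $S$).* Put
$$\omega=\frac{u(z)}{r(z)},\qquad N=\frac{r(x)}{u(x)},\qquad Z=\frac{f(z)-f(x)}{r(z)}.$$
Since $x<z$, Lemma 2 gives $\omega N\le1$ and
$$u(z)\ge Z=1-\omega-\omega\frac{f(x)}{u(z)}\ge1-\omega N.$$
Using $u(y)/f(y)\ge1/r(y)$, the first two terms of (20) are at least
$$Z\Big(\gamma_s\frac{r(z)}{r(y)}+\gamma\frac{r(y)}{r(z)}\Big)-\gamma\omega r(x)\ge2\sqrt{\gamma\gamma_s}\,(1-\omega N)-\gamma\omega r(x).$$
Also $\chi(z)\ge1+\omega$. With all remaining functions evaluated at $x$, we obtain

$$S\ge(1-\omega N)\big[2\sqrt{\gamma\gamma_s}+A-U\big]+\omega r\Big[A\Big(\frac1r+\frac1u\Big)-\ln\rho-\frac s{\rho-1}\Big].\tag{21}$$

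For the first bracket, note that
$$u-\Delta=u+\ln\big(1-(1-1/\rho)u\big).$$
This is concave in $u$ and is maximized at $u=1/(\rho-1)$. By (15), its maximum is $2\gamma$, which settles $s=0$. For $s=1$, the inequality $u(\hat x)\ge u(x)/\rho$ gives
$$U-A\le2\gamma+\frac1{\rho(\rho-1)}<0.30<2\sqrt{0.05\cdot0.51}<2\sqrt{\gamma\gamma_1}.$$

For the second bracket, $r\le x$ gives $1/r+1/u\ge(x+2)/x$. Jensen's inequality and $\rho-1<2\ln\rho$ give
$$\Delta=\int_0^{\ln\rho}\frac{dv}{1+e^v/x}\ge\frac{\ln\rho}{1+(\rho-1)/(x\ln\rho)}\ge\frac{x\ln\rho}{x+2}.$$
Finally,
$$u(\hat x)\,\frac{x+2}x=\frac{x+2}{x+\rho}\ge\frac2\rho\ge\frac1{\rho-1}.$$
Both brackets in (21) are therefore nonnegative. Lemma 1 now yields $\Gamma\le\rho^\star$. ∎

## APPENDIX D: PROOF OF SHARPNESS IN THEOREM 1

Let $\Theta(E)$ be the supremum of $1-\tau$ over schedules with $q\le Ea$, with value $-\infty$ if there are none. This function is concave and nondecreasing. We have $E_{\inf}=\inf\{E:\Theta(E)>0\}$, and the energy of every minimum-power design maximizes $\Theta(E)/E$.

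**Lemma 4:** Suppose that a sequence of instances satisfies $\alpha_n\Theta_n(\zeta_nE)\to\Phi(E)$ for all $E>0$, where $\alpha_n,\zeta_n>0$. Suppose that $\Phi$ is differentiable, strictly increasing and strictly concave, with $\Phi(E_0)=0$ and $\Phi(E_1)=E_1\Phi'(E_1)$. Then $\Gamma\to E_1/E_0$ for every choice of minimum-power designs.

*Proof:* The signs of $\Phi(E_0\pm\varepsilon)$ show that $E_{\inf}/\zeta_n\to E_0$. By strict concavity, $E_1$ uniquely maximizes $\Phi(E)/E$. Choose $c$ below this maximum and above the values at $E_1\pm\varepsilon$. The set $\{E:\alpha_n\Theta_n(\zeta_nE)\ge cE\}$ is an interval. For large $n$, it contains $E_1$ and excludes $E_1\pm\varepsilon$. All maximizers of $\Theta_n(\zeta_nE)/E$ lie in this interval. ∎

Choose gains with
$$a_1h_1=\tfrac12,\qquad a_1h_{12}=a_2h_2=\tfrac12e^n.$$
These can be realized with $a_i$ proportional to $h_i$, as under channel reciprocity. Let $m_1=(n+b_0)/2$, $m_2=0$ and $I_i=m_i+1$, where the constant $b_0$ is chosen below. Take $c_i$ so small that $\mu\to0$ and $c_i/a_i\to0$. We may then fix $L_i=m_i$, so the construction covers both cases of the theorem.

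Fix $E>0$. Up to replacing $E$ by $E-o(1)$ for local energy, the constraints are
$$t_1r\Big(\frac{e^nE}{2t_1}\Big)\ge\frac{n+b_0}2,\qquad t_1r\Big(\frac E{2t_1}\Big)+t_{21}r\Big(\frac{e^nE}{2t_{21}}\Big)\ge\frac{n+b_0}2.$$
We have
$$t\,r\Big(\frac{e^nE}{2t}\Big)=nt+t\ln\Big(e^{-n}+\frac E{2t}\Big),$$
and the last term is bounded uniformly for $0<t\le2$. A shortest schedule therefore has $t_1,t_{21}=\frac12+O(1/n)$. For such times, the constraints read
$$nt_1+\tfrac12\ln E\ge\tfrac12(n+b_0)+o(1),$$
$$nt_{21}+\tfrac12\ln E+\tfrac12r(E)\ge\tfrac12(n+b_0)+o(1).$$
Both can be made tight, so
$$n\Theta_n(E)\to\Phi(E)=\ln E+\tfrac12\ln(1+E)-b_0.$$

With $\rho=\rho^\star$, put $E_1=1/(\rho-2)$ and $E_0=E_1/\rho$. Choose $b_0$ so that $\Phi(E_0)=0$. Since $(1+E_1)/(1+E_0)=\rho/(\rho-1)$, equation (15) gives
$$\Phi(E_1)=\ln\rho+\frac12\ln\frac\rho{\rho-1}=1+\frac1{2(\rho-1)}=E_1\Phi'(E_1).$$
Lemma 4 shows that $\Gamma\to\rho^\star$. ∎

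## APPENDIX E: PROOF OF THEOREM 2

*1) Lower bound.* Take $m_1=m_2=0$, $c_2h_2=\bar\mu$, $c_1h_{12}\le\bar\mu$ and $I_2>F$. Make $I_1$ so small that $D_1$ can compute locally in every design used below.

The tangent to $r$ at $\bar\mu-1$ gives $r(x)\le F+x/\bar\mu$. By (2c) and (3), every schedule satisfies

$$q_2\ge c_2(I_2-Ft_{22})\ge c_2I_2(1-\tau),\tag{22}$$

and the last inequality is strict if $\tau>0$. Hence $P_{\min}=c_2I_2/a_2$, attained only with $\tau=0$ and $t_0=1$.

Offloading all of $I_2$ with $t_{22}\to1$ gives $E_{\inf}\le(e^{I_2}-1)/(a_2h_2)$. Thus $\Gamma\ge\bar\mu I_2/(e^{I_2}-1)$, and we let $I_2\downarrow F$. The first inequality in (16) follows from $e^F-1\le\bar\mu/e$, which holds because $\bar\mu(e^{1/\bar\mu}-1)\le e-1$.

*2) Upper bound.* Put
$$\eta=\frac1\Lambda,\qquad W=1+\ln\frac\Lambda2,\qquad\rho=\frac{e\Lambda}{1-1/(4W)}.$$
Then $\rho$ is the right side of (16), $\rho\ge e\Lambda=2e^W$, and $\eta\le1/2$. By Lemma 2,

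$$u(x)\ge\eta\,r(x)\quad\text{for }0\le x\le\bar\mu-1.\tag{23}$$

Starting from the prices of Lemma 1, define a path for $v\in[0,1]$. Let $\lambda_1(v)=e^v\lambda_1$. Let $\ln\lambda_2(v)$ grow at speed $W$ while the SNR $z$ in (14) exceeds $\bar\mu-1$, and at speed $1$ afterward. Write $v_0\in[0,1]$ for the duration of the first stage. Zero prices stay zero. With $\lambda'=\lambda(1)$, we have $e\lambda\le\lambda'\le e^W\lambda$.

*Offloaded nats.* By Lemma 3, $\pi_i(\lambda')\ge\pi_i+\sigma/2$. If a nat is offloaded voluntarily, then $\pi_i\le\lambda_ic_i$, so also $\lambda_i'c_i\ge e\pi_i\ge\pi_i+\sigma/2$. The surplus is at least $\sigma/2-e^W\sigma/\rho\ge0$.

*Local nats.* If $D_i$ computes any nat locally, then $w_i(0)=\lambda_ic_i$. The surplus is zero if $\lambda_i=0$, so assume $\lambda_i>0$.

For $D_2$, equation (14) gives $\lambda_2c_2=\pi_2c_2h_2/(1+z)\le\pi_2$ throughout the first stage. In the second stage, $\ln\pi_2$ grows at speed $u(z)/r(z)\ge\eta$. Thus
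$$w_2(1)\ge w_2(0)\,e^{Wv_0+\eta(1-v_0)},\qquad\lambda_2'=e^{Wv_0+1-v_0}\lambda_2.$$
The surplus is nonnegative because
$$e^{\eta(1-v_0)}-e^{-Wv_0}\ge\eta(1-v_0)+\frac{v_0}2\ge\eta\ge\frac{e^{1-v_0}}\rho.$$

For $D_1$, it suffices to show that $w_1(1)\ge e^{e/\rho}w_1(0)$. We prove this for arbitrary positive starting prices. The case $\lambda_2=0$ then follows by letting $\lambda_2\downarrow0$.

Where $\lambda_1c_1<\pi_1$, the derivative of $\ln w_1$ is $1$. Consider a point of the path where $\pi_1\le\lambda_1c_1$. Take an optimal allocation there, and use the notation $x,y,\delta,\delta_0$ of Appendix C. By (12),
$$\lambda_1=\frac{\delta h_{12}}{1+y}+\frac{\delta_0h_1}{1+x}\le\frac{\pi_1h_{12}}{1+y}.$$
Hence $x<y\le\bar\mu-1$. Also $1\le\pi_1f(y)$ by (12), so $\varphi(\pi_1)\ge\eta$ by (23).

Let $\xi=t_{21}r(z)\in[0,1]$ be the relayed share. By (12), (23) and complementary slackness, the priced energy of the first slot is at least $\eta(\pi_1-\xi\pi_2)$. That of the relay slot is $\xi\pi_2\varphi(\pi_2)$. If $\xi=0$ or $z\le\bar\mu-1$, their sum is at least $\eta\pi_1$, and the envelope rule gives $d\ln\pi_1/dv\ge\eta$.

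Otherwise, $\ln\lambda_2$ grows at speed $W$, and $\theta=\pi_2/\pi_1\le1$ because $\delta_0=\pi_2$. By (9), $\varphi(\pi_2)\ge\eta\theta$. Therefore
$$\frac{d\ln\pi_1}{dv}\ge\eta\,(1-\xi\theta+W\xi\theta^2)\ge\eta\Big(1-\frac1{4W}\Big)=\frac e\rho.$$
Thus $d\ln w_1/dv\ge e/\rho$ almost everywhere. Integration and Lemma 1 complete the proof. ∎

## APPENDIX F: PROOF OF THEOREM 3

Let $E_1$ be the energy of a minimum-power design. If $E_1\le bE_{\inf}$, that design suffices. Otherwise, since $\Theta$ is concave and is positive above $E_{\inf}$,
$$\Theta(bE_{\inf})\ge\frac{(b-1)E_{\inf}}{E_1-E_{\inf}}\cdot\frac{E_1}{P_{\min}}>\frac{(b-1)E_{\inf}}{P_{\min}}.$$
This gives (17).

For sharpness, use the example of Appendix E with $I_2=\ln\bar\mu$, and measure energy and power in units of $c_2/a_2$. By (22), a design with energy $E$ has
$$E\ge1-1/\bar\mu+Ft_0.$$
Full offloading shows that $E_{\inf}=1-1/\bar\mu$, and we have $P_{\min}=\ln\bar\mu$. If $E\le bE_{\inf}$, then $Ft_0\le E(1-1/b)$. Hence
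$$\frac{P_0}{P_{\min}}\ge\frac b{b-1}\cdot\frac F{\ln\bar\mu},$$
and the last factor tends to one as $\bar\mu\to\infty$. ∎

## APPENDIX G: PROOF OF THEOREM 4

*1) Upper bounds.* In Appendix A, let $a$ also range over $\mathcal A$. The separated set remains convex. Replacing $\lambda\cdot a$ by $\max_{a\in\mathcal A}\lambda\cdot a$ proves Lemma 1 for uniform scalings $\lambda'=\kappa\lambda$.

Let $\pi_i$ be the least cost among the routes of $D_i$. The right side of (13) increases with $\pi$, so (13) holds for $\pi_i$ as well. Every route in use attains this least cost. Hence $\pi_i(\kappa\lambda)-\pi_i(\lambda)\ge\sigma\ln\kappa/H$ for each such route.

For fixed offloading, take $\kappa=e$. The local costs increase by $e-1$ times their value. Thus $V(e\lambda)-V(\lambda)\ge\lambda\cdot q/H$, and $\Gamma\le eH$.

With frequency scaling, fix a device and drop its index. Let $\ell_0$ be its local data size, and write $\pi'$ for its route cost after scaling. Its new cost is
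$$\min_{0\le\ell\le I-m}\big[\kappa\lambda c\ell^3+(I-\ell)\pi'\big].$$
Optimality of $\ell_0$ gives $\pi\ge3\lambda c\ell_0^2$, with equality if $\ell_0<I-m$. Since $\pi\le\pi'\le\kappa\pi$, the new minimum is attained at some $\ell\le\ell_0$. For such $\ell$, the objective is at least
$$(I-\ell_0)\pi'+\lambda c\big[\kappa\ell^3+3\ell_0^2(\ell_0-\ell)\big]\ge(I-\ell_0)\pi'+\lambda c\ell_0^3\,(3-2\kappa^{-1/2}).$$
Summing over the devices gives
$$V(\kappa\lambda)-V(\lambda)\ge\min\Big\{2-\frac2{\sqrt\kappa},\ \frac{\ln\kappa}H\Big\}\,\lambda\cdot q.$$
For $H=1$, the choice $\kappa=9/4$ gives $\Gamma\le27/8$. For $H\ge2$, the choice $\kappa=e$ gives $\Gamma\le eH$.

*2) A construction approaching $eH$.* Take $H$ devices and $\mathcal A=\{a\ge0:\sum_ia_i\le1\}$, which describes orthogonal energy beams up to scale. Only $D_1$ has data, with $m_1=I_1=n$. Its direct route has gain $(1+X)f(X)$, where $f(X)=n$.

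If $H\ge2$, it also has an $H$-hop route through the other devices, without overhearing. Each hop has gain $(1+Y)f(Y)$, where $f(Y)=Hn-1/n$. If $H=1$, put $Y=X$.

At unit prices, (14) shows that the direct route costs $1/n$ per nat. For $H\ge2$, the other route costs $H/f(Y)>1/n$. Therefore $\tau+\sum_iq_i\ge1$, with equality only for direct transmission at SNR $X$. It follows that $P_{\min}=1$, and the minimum-power design has energy $u(X)/r(X)\sim1/n$.

Using $H$ hops with slot lengths tending to $1/H$ gives
$$E_{\inf}\le\frac{e^{Hn}-1}{(1+Y)f(Y)}\sim\frac1{eHn},$$
since $r(Y)=Hn+1+o(1)$. Hence $\Gamma\to eH$. No local computing occurs, so this applies to both parts of the theorem.

*3) A construction approaching $27/8$.* Take one device with $a=h=1$, $m=0$, $I=n+\sqrt n$ and $c=e^nn^{-3/2}$. With AP energy $e^nE$, it computes at most $\sqrt n\,E^{1/3}$ nats locally. In time $\tau\le2$, it offloads at most $n\tau+O(1)$ nats.

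Conversely, give a fraction $1/n$ of the energy to the radio. The device then computes $\sqrt n\,E^{1/3}(1-o(1))$ nats locally and offloads $n\tau-O(\ln n)$ nats. Thus
$$\sqrt n\,\Theta_n(e^nE)\to E^{1/3}-1.$$
Lemma 4 applies with $E_0=1$ and $E_1=27/8$. ∎
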